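\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\byy}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
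\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bph}{\boldsymbol{\varphi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\ual}{\underline{\alpha}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Optimal stability constants of multivariate expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study by how much a multivariate expectile of $d$ risks can move when every loss is modified by at most one unit. The worst case is taken over all square integrable risk vectors, and sets of minimizers are compared in Hausdorff distance. For a univariate expectile the answer is $1$. For the $L^1$-expectile of Maume-Deschamps, Rulli\`ere and Said it is finite, but equal to $d^{(1/2+o(1))d}$ at every level. Its supremum over the levels is exactly the largest Skeel condition number of an invertible $0/1$ matrix of order $d$. For the other $L^p$-expectiles, with $p$ and the level fixed, it is of order $d^{1/p}$ if $1<p<2$, of order $(1+(1-2/p)^p)^{d/p}$ if $2\le p<\infty$, and equal to $2d-1$ if $p=\infty$. These constants give the exact amount by which monotonicity can fail.
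\end{abstract}

\maketitle

\section*{Introduction}

Losses are known only up to valuation and rounding errors, and a risk measure should not amplify these errors too much. For a single risk, the coherence axioms take care of this. If a measure is monotone and invariant by translation, then an error of at most $\varepsilon$ on the loss changes the capital by at most $\varepsilon$. Under invariance by translation this property is in fact equivalent to monotonicity, see Crandall and Tartar (1980) \cite{CT}. It holds for the expectiles of Newey and Powell (1987) \cite{NP}, whose coherence and continuity are studied in Bellini et al.\ (2014) \cite{BKMR}.

Maume-Deschamps, Rulli\`ere and Said (2017) \cite{MRS} extended expectiles to vectors of risks, by means of a norm or of a matrix. Their measures are elicitable and react to dependence. The $L^1$-expectile has received the most attention, in particular at extreme levels, in Maume-Deschamps et al.\ (2018) \cite{MRS2} and Beck et al.\ (2021) \cite{BDM}. Among the properties established in \cite{MRS} for matrix expectiles is the \textit{support stability}. It implies that a risk vector within $\varepsilon$ of a constant vector has its expectile within $\varepsilon$ of that constant. We ask how far this property extends when the constant is replaced by an arbitrary risk vector.

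Some loss has to be expected. Ararat and Feinstein (2024) \cite{AF}, extending a result of Molchanov and M\"uhlemann (2021) \cite{MM}, proved that a monotone, cash-additive, convex and lower semicontinuous vector-valued measure ignores dependence. These results are qualitative. They do not say how far a given dependence-sensitive measure is from coherence, and we know of no earlier estimate of the error amplification for the measures of \cite{MRS}. The analogous question for planar medians has been studied in computational geometry, for example by Durocher and Kirkpatrick (2009) \cite{DK}.

We call \textit{stability constant} the best Lipschitz constant of the expectile for the uniform norm, over all square integrable vectors of $d\ge2$ risks. For the $L^p$-expectile, with $p$ and the level $\alpha\in(0,1)$ fixed, we obtain five different behaviors:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c|c}
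p=1 & 1<p<2 & p=2 & 2<p<\infty & p=\infty\\ \hline
d^{(1/2+o(1))d} & \asymp d^{1/p} & 1 & \asymp\big(1+(1-2/p)^p\big)^{d/p} & 2d-1
\end{array}
\]
Here $\asymp$ means equality up to factors that do not depend on $d$. The $L^1$-expectile is thus, in high dimension, by far the least stable of the family. The example that shows it consists of $d$ Bernoulli losses on $2(d-1)$ equally likely scenarios. A modification of size $d^{-(1/2+o(1))d}$ in two scenarios moves a coordinate of the expectile by $\min(\alpha,1-\alpha)/3$. On the other hand, adding a fixed positive multiple of the identity to the matrix of the $L^1$-expectile brings the constant down to order $d$ at any fixed level.

The proofs rest on an exact formula, which expresses the stability constant through matrix weighted averages. Such averages were studied by Chamberlain and Leamer (1976) \cite{CL}. We use two further ideas from the literature. The first is that a weighted least squares solution is a convex combination of basic solutions. It goes back to Jacobi, see Ben-Tal and Teboulle (1990) \cite{BT}, and it was applied to non diagonal weights by Forsgren (1996) \cite{F} and Forsgren and Sporre (2001) \cite{FS}. The second is the construction of very ill-conditioned $0/1$ matrices by Alon and V\~u (1997) \cite{AV}.

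The plan is the following. Section 1 defines the stability constant. Section 2 gives the variational formula, its interpretation in terms of monotonicity, and the tools needed to apply it. Section 3 treats the $L^1$-expectile and the other matrix expectiles with non negative coefficients. Section 4 treats the $L^p$-expectiles for $p>1$, and ends with a norm whose constant is infinite.

\section{Stability of multivariate expectiles}

In this section we fix a framework that covers both constructions of \cite{MRS}. Throughout, $d\ge2$, $\alpha\in(0,1)$ and $\ual=\min(\alpha,1-\alpha)$. We write $|\cdot|_p$ for the $L^p$ norm of $\R^d$, and $\|\bZ\|_\infty$ for the essential supremum of $|\bZ|_\infty$. The canonical basis is $\bb_1,\dots,\bb_d$. The indicator vector of $S\subset\{1,\dots,d\}$ is $\one_S$, and $\one=(1,\dots,1)^T$. Positive parts, negative parts and powers of vectors are taken coordinatewise.

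We consider scores of the form
\[
\psi(\bz)=\alpha f(\bz)+(1-\alpha)f(-\bz),
\]
where $f$ is of one of the two following types.
\begin{itemize}
\item $f(\bz)=\frac12N(\bz_+)^2$, for a norm $N$ which is non decreasing in each coordinate on $\R_+^d$. The choice $N=|\cdot|_p$ gives the $L^p$-expectile.
\item $f(\bz)=\frac12\bz_+^T\Sigma\bz_+$, for a symmetric positive semi-definite matrix $\Sigma=(\pi_{ij})$ with $\pi_{ij}\ge0$ and $\pi_{ii}>0$. This gives the $\Sigma$-expectile, and $\Sigma=\one\one^T$ gives the $L^1$-expectile.
\end{itemize}
In both cases $\psi$ is convex, positively homogeneous of degree $2$, and bounded above and below by positive multiples of $|\bz|_2^2$. For a square integrable random vector $\bX$, the set of expectiles
\[
\cE_\alpha(\bX)=\underset{\bx\in\R^d}{\arg\min}~\E[\psi(\bX-\bx)]
\]
is therefore non empty, compact and convex. When it has a single element, we denote it by $\be_\alpha(\bX)$, and its coordinates by $\be^k_\alpha(\bX)$.

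The $L^1$-expectile is treated as unique in \cite{MRS}, but this may fail for degenerate laws. If $X_1=X_2$ is a Bernoulli variable of parameter $1/2$, every $\bx\in(0,1)^2$ with $x_1+x_2=2\alpha$ is a minimizer. Our definition allows for this.

\begin{definition}[Stability constant]\label{def:L}
The stability constant of the score $\psi$ is
\[
L=\sup_{\bX,\bY}\ \max_{\bx\in\cE_\alpha(\bX)}\ \min_{\byy\in\cE_\alpha(\bY)}\frac{|\byy-\bx|_\infty}{\|\bY-\bX\|_\infty},
\]
where the supremum runs over the square integrable pairs such that $0<\|\bY-\bX\|_\infty<\infty$. We denote it by $L_{p,d}(\alpha)$ for the $L^p$-expectile and by $L_\Sigma(\alpha)$ for the $\Sigma$-expectile.
\end{definition}

Taking $\bY=\bX+\one$ shows that $L\ge1$.

\section{A variational formula}

We now reduce the computation of $L$ to a problem on matrices. The reduction is exact, so it serves for the lower bounds as well as for the upper bounds.

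\subsection{Matrix weighted averages}

Let $\bG$ be a standard Gaussian vector in $\R^d$. For $\delta>0$, we put $\psi_\delta(\bz)=\E[\psi(\bz+\delta\bG)]$. This function is smooth and convex, it dominates $\psi$, and its derivatives have at most quadratic growth. By homogeneity, $D^2\psi_\delta(\bz)=D^2\psi_1(\bz/\delta)$.

Let $\cK$ be the closed convex cone generated by the matrices $D^2\psi_1(\bz)$, $\bz\in\R^d$. These matrices are positive semi-definite. Their kernels have trivial intersection, because $\psi_1$ is affine on no line. A finite sum of them is therefore a positive definite matrix $H_0\in\cK$.

Finally, let $\cV$ be the set of vectors $\bv$ that satisfy an equation
\begin{equation}\label{eq:V}
\sum_{j=1}^nH_j(\bv-\bet_j)=0,\qquad H_j\in\cK,\quad \bet_j\in[-1,1]^d,\quad \sum_{j=1}^nH_j\text{ positive definite},
\end{equation}
for some $n\ge1$.

\begin{theorem}[Variational formula]\label{thm:var}
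We have $L=\sup_{\bv\in\cV}|\bv|_\infty$. Moreover, the supremum in Definition~\ref{def:L} is unchanged if $\bX$ and $\bY$ are required to be finite Gaussian mixtures with unique expectiles.
\end{theorem}

\begin{proof}
Let $L^*=\sup_{\cV}|\bv|_\infty$. We first prove $L\le L^*$, and may assume that $L^*$ is finite. Write $\bY=\bX+t\bet$ with $t=\|\bY-\bX\|_\infty$, and fix $\bx\in\cE_\alpha(\bX)$. For $\delta,\varepsilon>0$, let $\bx_{\delta,\varepsilon}$ be the minimizer of
\[
\bw\longmapsto\E[\psi_\delta(\bX-\bw)]+\frac\varepsilon2(\bw-\bx)^TH_0(\bw-\bx).
\]
Let $\byy_{\delta,\varepsilon}$ be the minimizer obtained with $\bY$ in place of $\bX$ and the same penalty, and put $\bv=(\byy_{\delta,\varepsilon}-\bx_{\delta,\varepsilon})/t$. Subtracting the two first order conditions gives
\[
\E[H(\bv-\bet)]+\varepsilon H_0\bv=0,\qquad
H=\int_0^1D^2\psi_\delta\big(\bX-\bx_{\delta,\varepsilon}+st(\bet-\bv)\big)\,ds.
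\]
The random matrix $H$ is integrable and takes its values in $\cK$. For $\sigma\in\{-1,1\}^d$, put $w_\sigma=\prod_i\frac{1+\sigma_i\eta_i}2$. These weights are non negative, and they satisfy $\sum_\sigma w_\sigma=1$ and $\sum_\sigma w_\sigma\sigma=\bet$. Hence
\[
\sum_\sigma\E[w_\sigma H](\bv-\sigma)+\varepsilon H_0(\bv-0)=0.
\]
This equation is of the form \eqref{eq:V}, so $|\byy_{\delta,\varepsilon}-\bx_{\delta,\varepsilon}|_\infty\le L^*t$.

As $\delta\to0$, the two convex objectives converge pointwise, hence locally uniformly, to strongly convex functions. Their minimizers thus converge. The limit of $\bx_{\delta,\varepsilon}$ is $\bx$, and the limit $\byy_\varepsilon$ of $\byy_{\delta,\varepsilon}$ minimizes the penalized expected score of $\bY$. Any cluster point $\byy$ of $\byy_\varepsilon$ as $\varepsilon\to0$ belongs to $\cE_\alpha(\bY)$ and satisfies $|\byy-\bx|_\infty\le L^*t$.

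Conversely, let $\bv$ satisfy \eqref{eq:V}. The solution depends continuously on the $H_j$. After approximating these matrices and splitting the sums, it is enough to treat the case $H_j=w_jD^2\psi_1(\bz_j)$ with $w_j>0$. As $\psi_1$ grows faster than linearly, its gradient is onto. We choose $\bz_0$ such that
\[
\nabla\psi_1(\bz_0)=-\sum_{j=1}^nw_j\nabla\psi_1(\bz_j).
\]
Fix $\theta>0$. Let $J\in\{0,\dots,n\}$ be independent of $\bG$, with probabilities proportional to $\theta,w_1,\dots,w_n$. We set $\bX_t=\bz_J+t\bet_J+\bG$ if $J\ge1$, and $\bX_t=(\bz_0+\bG)/\theta$ if $J=0$. Then $\|\bX_t-\bX_0\|_\infty\le|t|$. By homogeneity, the first order condition for $\bX_t$ is
\[
\sum_{j=1}^nw_j\nabla\psi_1(\bz_j+t\bet_j-\bx)+\nabla\psi_1(\bz_0-\theta\bx)=0.
\]
It holds at $(t,\bx)=(0,0)$, where the expected score has a positive definite Hessian. By convexity and the implicit function theorem, the expectile of $\bX_t$ is unique for small $t$, and
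\[
\frac{d}{dt}\be_\alpha(\bX_t)\Big|_{t=0}=\Big(\sum_jH_j+\theta D^2\psi_1(\bz_0)\Big)^{-1}\sum_jH_j\bet_j.
\]
The right-hand side tends to $\bv$ as $\theta\to0$. This proves $L\ge L^*$ and the last assertion.
\end{proof}

In particular, the lower bounds on $L$ below cannot be avoided by assuming smooth positive densities. The constant $L$ also has a direct interpretation in terms of coherence.

\begin{proposition}[Defect of monotonicity]\label{prop:mono}
Let $\bZ$ take its values in $[0,t]^d$, with $t>0$, and assume that $\bX$ and $\bX+\bZ$ are square integrable with unique expectiles. Then, for all $k$,
\[
-\frac{L-1}2\,t\ \le\ \be^k_\alpha(\bX+\bZ)-\be^k_\alpha(\bX)\ \le\ \frac{L+1}2\,t.
\]
In neither inequality can $L$ be replaced by a smaller number.
\end{proposition}

\begin{proof}
The inequalities follow from $\|\bZ-\frac t2\one\|_\infty\le\frac t2$ and the invariance by translation. Let $L'<L$. Theorem~\ref{thm:var} gives $\bX,\bY$ with unique expectiles and an index $k$ such that $|\be^k_\alpha(\bY)-\be^k_\alpha(\bX)|>L't/2$, where $t=2\|\bY-\bX\|_\infty$. Exchanging $\bX$ and $\bY$ if necessary, we can give the difference either sign. It remains to take $\bZ=\bY-\bX+\frac t2\one$.
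\end{proof}

Thus an additional loss of at most one unit on each activity can \emph{reduce} the capital of one activity by any amount below $(L-1)/2$. Subadditivity fails by at least as much, since $\be^k_\alpha(\bZ)\le t$ for any choice of expectile that respects the support stability.

\subsection{Tools for lower and upper bounds}

\begin{lemma}[Lower bounds]\label{lem:low}
\leavevmode
\begin{enumerate}
\item If $\psi$ is of class $C^2$ near $\bz$, then $D^2\psi(\bz)\in\cK$.
\item If the directional derivative of $\psi$ at some point is a linear function of the direction $\bh$ plus $c|\bn^T\bh|$, with $c>0$ and $\bn\neq0$, then $\bn\bn^T\in\cK$.
\item For $k=1,\dots,d$, let $H_k\in\cK$ vanish outside its upper left $k\times k$ block, with $(H_k)_{kk}>0$, and let $\bet_k\in[-1,1]^d$. The solution of the triangular system
\begin{equation}\label{eq:chain}
\big(H_k(\bv-\bet_k)\big)_k=0,\qquad k=1,\dots,d,
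\end{equation}
satisfies $|\bv|_\infty\le L$.
\item If $\cK$ contains $\bb_i\bb_i^T$ for all $i<d$, and a matrix $H$ with $H_{dd}>0$, then $L\ge1+2\sum_{i<d}H_{di}/H_{dd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives
\[
D^2\psi_\delta(\bz)=\delta^{-2}\,\E[\psi(\bz+\delta\bG)(\bG\bG^T-I_d)].
\]
Affine functions of $\bG$ do not contribute to this expectation. We let $\delta\to0$ and use dominated convergence. In case (1), with $A=D^2\psi(\bz)$, the limit is $\frac12\E[(\bG^TA\bG)(\bG\bG^T-I_d)]=A$. In case (2),
\[
\delta D^2\psi_\delta(\bz)\longrightarrow c\,\E\big[|\bn^T\bG|(\bG\bG^T-I_d)\big]=c\sqrt{2/\pi}\;\bn\bn^T/|\bn|_2.
\]

For (3), consider the equation $\sum_k\theta^kH_k(\bv_\theta-\bet_k)=0$ with $\theta>0$. Its $i$th row, divided by $\theta^i$, is
\[
\sum_{k\ge i}\theta^{k-i}\big(H_k(\bv_\theta-\bet_k)\big)_i=0.
\]
As $\theta\to0$, this system tends to the invertible system \eqref{eq:chain}. Hence $\sum_k\theta^kH_k$ is invertible for small $\theta$, the vector $\bv_\theta$ belongs to $\cV$, and $\bv_\theta\to\bv$.

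For (4), apply (3) with $H_i=\bb_i\bb_i^T$ and $\bet_i=-\one$ for $i<d$, and with $H_d=H$ and $\bet_d=\one$.
\end{proof}

For an invertible matrix $M$, the condition number of Skeel (1979) \cite{S} is
\[
\cond(M)=\max_k\sum_{j}|(M^{-1})_{kj}|\sum_i|M_{ji}|.
\]

\begin{lemma}[Upper bounds]\label{lem:up}
Let $\mathcal H$ be a set of matrices such that the closed convex cone it generates contains $\cK$.
\begin{enumerate}
\item Let $\bv\in\R^d$. If there are $\bph\ne0$ and $\gamma>0$ such that $\bph^TH(\bv-\bet)\ge\gamma\,\bph^TH\bph$ for all $H\in\mathcal H$ and all $\bet\in[-1,1]^d$, then $\bv\notin\cV$.
\item Assume that each $H\in\mathcal H$ can be written $\Delta+R$, where $\Delta$ is diagonal with $\Delta_{ii}\ge a>0$, and $R$ is positive semi-definite with $\sum_{i,j}|R_{ij}|\le b$. Then $L\le1+\sqrt{b/a}$.
\item Assume that $\mathcal H=\{\ba\ba^T:\ba\in\mathcal A\}$ with $\mathcal A$ finite. Then $L$ is at most the largest value of $\cond(M)$ over the invertible matrices $M$ whose rows belong to $\mathcal A$.
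\end{enumerate}
\end{lemma}

\begin{proof}
The inequality in (1) extends to $\cK$ by linearity and continuity. Equation \eqref{eq:V} would then give $0\ge\gamma\,\bph^T(\sum_jH_j)\bph>0$.

For (2), suppose that $|\bv|_\infty>1+\sqrt{b/a}$. Put $\varphi_i=\operatorname{sign}(v_i)(|v_i|-1)_+$ and $\tau=\sqrt{b/a}\,/|\bph|_2<1$. For $\bet\in[-1,1]^d$, the vector $\bze=\bv-\bph-\bet$ satisfies $|\bze|_\infty\le2$ and $\varphi_i\zeta_i\ge0$ for all $i$. Therefore $\bph^T\Delta\bze\ge0$ and $\bze^TR\bze\le4b\le4\tau^2\bph^T\Delta\bph$. By the Cauchy--Schwarz inequality,
\[
|\bph^TR\bze|\le2\tau\sqrt{\bph^TR\bph}\,\sqrt{\bph^T\Delta\bph}\le\tau\,\bph^TH\bph.
\]
Thus $\bph^TH(\bv-\bet)=\bph^TH(\bph+\bze)\ge(1-\tau)\bph^TH\bph$, and (1) applies.

For (3), we follow the least squares argument of \cite{BT}. Let $\bv\in\cV$. Expanding each $H_j$ in \eqref{eq:V} and grouping the terms, we get
\[
\sum_{\ba\in\mathcal A}w_\ba\,\ba\,(\ba^T\bv-\beta_\ba)=0,\qquad w_\ba\ge0,\quad|\beta_\ba|\le|\ba|_1,
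\]
with $\sum w_\ba\ba\ba^T$ invertible. Cramer's rule and the Cauchy--Binet formula give
\[
\bv=\frac{\sum_Mw_M\det(M)^2\,M^{-1}\beta_M}{\sum_Mw_M\det(M)^2}.
\]
Here $M$ runs over the invertible matrices with rows in $\mathcal A$, the number $w_M$ is the product of the weights of the rows, and $\beta_M$ collects the corresponding $\beta_\ba$. Each vector $M^{-1}\beta_M$ has uniform norm at most $\cond(M)$.
\end{proof}

\section{Stability of matrix expectiles}

For $S\subset\{1,\dots,d\}$, let $\Sigma_S$ be the matrix obtained from $\Sigma$ by replacing the entries outside $S\times S$ by zero. On the open orthant where the positive coordinates are those of $S$, the score is a quadratic form with Hessian
\[
H_S=\alpha\Sigma_S+(1-\alpha)\Sigma_{S^c}.
\]
So $H_S\in\cK$. To compute $D^2\psi_1$, put $g(t)=\E[(t+G_1)_+]$. Then
\[
\E[f(\bz+\bG)]=\frac12\sum_i\pi_{ii}\E[(z_i+G_i)_+^2]+\sum_{i<j}\pi_{ij}g(z_i)g(z_j).
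\]
The Hessian of this function is $\E[\Sigma_S]+\Diag\big(g''(z_i)\sum_{j\ne i}\pi_{ij}g(z_j)\big)$, where $S=\{i:z_i+G_i>0\}$. Treating the negative part in the same way, we obtain
\begin{equation}\label{eq:hessSigma}
D^2\psi_1(\bz)=\E[H_S]+\Delta(\bz),
\end{equation}
where $\Delta(\bz)$ is diagonal with non negative entries.

\subsection{The \texorpdfstring{$L^1$}{L1}-expectile}

Let $\kappa_n$ be the largest value of $\cond(M)$, and $\chi_n$ the largest absolute value of an entry of $M^{-1}$, over all invertible matrices $M\in\{0,1\}^{n\times n}$. Clearly $\chi_n\ge1$ and $\kappa_n\le n^2\chi_n$. Alon and V\~u \cite{AV} proved that
\begin{equation}\label{eq:AV}
\chi_n=n^{(1/2+o(1))n}\qquad(n\to\infty).
\end{equation}
We first turn their matrices into portfolios.

\begin{proposition}[An unstable portfolio]\label{prop:example}
There is a random vector $\bX$, uniform on $2(d-1)$ points of $\{0,1\}^d$ and with Bernoulli marginals of parameter $1/2$, with the following property. For every $\alpha$ there is a vector $\bY$, which differs from $\bX$ in two scenarios only, such that both $L^1$-expectiles are unique and
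\[
\|\bY-\bX\|_\infty\le\frac{\ual}{3\chi_{d-1}},\qquad|\be_\alpha(\bY)-\be_\alpha(\bX)|_\infty=\frac{\ual}3.
\]
\end{proposition}

\begin{proof}
Let $n=d-1$. Choose $M\in\{0,1\}^{n\times n}$ and $\ell$ such that the $\ell$th column $(v_1,\dots,v_n)^T$ of $M^{-1}$ contains an entry of absolute value $\chi_n$. Complete it into $\bv\in\R^d$ by $v_d=-\sum_{i\le n}v_i$. Let $S_j\subset\{1,\dots,n\}$ be the support of the $j$th row of $M$. With complements taken in $\{1,\dots,d\}$, we have $|\bv|_\infty\ge\chi_n$ and
\begin{equation}\label{eq:blocks}
\one_{S_j}^T\bv=-\one_{S_j^c}^T\bv=\begin{cases}1&\text{if }j=\ell,\\0&\text{otherwise.}\end{cases}
\end{equation}
Let $\bX$ be uniform on the $2n$ distinct points $\one_{S_j},\one_{S_j^c}$.

On the open orthant associated with $S$,
\begin{equation}\label{eq:grad}
\nabla\psi(\bz)=\alpha(\one_S^T\bz)\one_S+(1-\alpha)(\one_{S^c}^T\bz)\one_{S^c}.
\end{equation}
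At $\bz=\one_S-\alpha\one$ this equals $\alpha(1-\alpha)(|S|\one_S-|S^c|\one_{S^c})$, which changes sign when $S$ and $S^c$ are exchanged. So $\alpha\one$ is a critical point of the expected score. The Hessian at this point is
\[
\frac1{2n}\sum_{j=1}^n\big(\one_{S_j}\one_{S_j}^T+\one_{S_j^c}\one_{S_j^c}^T\big).
\]
It is positive definite, because $M$ is invertible and $d\in S_j^c$. Hence $\alpha\one$ is the unique expectile of $\bX$.

Now put
\[
t=\frac{\ual}{3|\bv|_\infty},\qquad\bet=\frac{\one_{S_\ell}}{|S_\ell|}-\frac{\one_{S_\ell^c}}{|S_\ell^c|}.
\]
Let $\bY=\bX+t\bet$ in the scenarios $\one_{S_\ell}$ and $\one_{S_\ell^c}$, and $\bY=\bX$ otherwise. We compare the residuals $\bY-(\alpha\one+t\bv)$ and $\bX-\alpha\one$. Their coordinates differ by at most $t(1+|\bv|_\infty)<\ual$, so they lie in the same open orthant. In the two scenarios of index $j$, they also have the same sums over $S_j$ and over $S_j^c$, by \eqref{eq:blocks}. By \eqref{eq:grad}, the gradient and the Hessian of the score are therefore unchanged in every scenario. Hence $\alpha\one+t\bv$ is the unique expectile of $\bY$.
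\end{proof}

This example is essentially the worst possible.

\begin{theorem}[Stability constant of the $L^1$-expectile]\label{thm:L1}
For every $\alpha\in(0,1)$,
\[
\chi_{d-1}\le L_{1,d}(\alpha)\le\kappa_d,\qquad\text{and}\qquad\lim_{\alpha\to1}L_{1,d}(\alpha)=\kappa_d.
\]
In particular, $L_{1,d}(\alpha)=d^{(1/2+o(1))d}$ as $d\to\infty$, uniformly in $\alpha$.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:example}. Here $\Sigma_S=\one_S\one_S^T$, so \eqref{eq:hessSigma} allows us to apply Lemma~\ref{lem:up}(3) with $\mathcal A=\{0,1\}^d$. This gives the upper bound, and the order of growth follows from \eqref{eq:AV}.

For the limit, choose an invertible matrix $M$ with rows $\one_{S_1}^T,\dots,\one_{S_d}^T$ and an index $k$ such that $\sum_j|(M^{-1})_{kj}|\,|S_j|=\kappa_d$. Let $s_j$ be the sign of $(M^{-1})_{kj}$. In \eqref{eq:V}, take $H_j=H_{S_j}$ and $\bet_j=s_j\one$. The sum of these matrices dominates $\alpha M^TM$ and tends to $M^TM$ as $\alpha\to1$. The solution thus tends to $M^{-1}\beta$, where $\beta_j=s_j|S_j|$. The $k$th coordinate of this vector is $\kappa_d$.
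\end{proof}

The constant is already large for a moderate number of risks. Consider the triangular $0/1$ matrix whose rows have supports $\{1\}$, $\{1,2\}$, $\{1,3\}$, and then $\{2m-2,2m-1,j\}$ for the rows $j=2m,2m+1$ with $m\ge2$. The entries of the first column of its inverse double in absolute value every two rows, so $\chi_{2m}\ge2^{m-1}$. With $43$ risks, errors can thus be amplified more than a million times, at every level.

\subsection{General matrices}

\begin{proposition}[Stability constant of $\Sigma$-expectiles]\label{prop:Sigma}
For every matrix $\Sigma$ as in Section~1, the constant $L_\Sigma(\alpha)$ is bounded uniformly in $\alpha$, and
\[
L_\Sigma(\alpha)\ge1+2\max_k\sum_{i\ne k}\frac{\pi_{ki}}{\pi_{kk}}.
\]
If the smallest eigenvalue $\lambda$ of $\Sigma$ is positive, then
\[
L_\Sigma(\alpha)\le1+\sqrt{\frac{\one^T\Sigma\one-d\lambda}{\ual\,\lambda}}.
\]
\end{proposition}

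\begin{proof}
As in \cite{FS}, we write each of the finitely many matrices $\Sigma_S$ as a finite sum of matrices $\ba\ba^T$. These vectors $\ba$, together with the $\bb_i$, form a finite set that does not depend on $\alpha$. The uniform bound follows from \eqref{eq:hessSigma} and Lemma~\ref{lem:up}(3).

For the lower bound, we may assume that $\Sigma$ is not diagonal. A risk whose row has no off-diagonal term separates from the others in the minimization, so we may remove all such risks. For each remaining $i$, the directional derivative of $\psi$ at $\one-\bb_i$ is a linear function plus $\frac\alpha2(\sum_{j\ne i}\pi_{ij})|h_i|$. Thus $\bb_i\bb_i^T\in\cK$ by Lemma~\ref{lem:low}(2). Since also $\alpha\Sigma=D^2\psi(\one)\in\cK$, Lemma~\ref{lem:low}(4) applies after relabelling the risks.

Finally, $\Sigma'=\Sigma-\lambda I_d$ is positive semi-definite with non negative entries. The matrix $H_S$ is the sum of $R=\alpha\Sigma'_S+(1-\alpha)\Sigma'_{S^c}$ and of a diagonal matrix with entries at least $\ual\lambda$. By \eqref{eq:hessSigma}, Lemma~\ref{lem:up}(2) applies with $a=\ual\lambda$ and $b=\one^T\Sigma'\one$.
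\end{proof}

For $\Sigma=I_d$ we recover $L_{2,d}(\alpha)=1$. For $\Sigma=\one\one^T+\varepsilon I_d$ with $\varepsilon>0$, we find
\[
1+\frac{2(d-1)}{1+\varepsilon}\le L_\Sigma(\alpha)\le1+\frac d{\sqrt{\ual\,\varepsilon}}.
\]
At a fixed level, a fixed extra weight on the marginal scores is therefore enough to replace the growth $d^{(1/2+o(1))d}$ by a linear one.

\section{Stability of \texorpdfstring{$L^p$}{Lp}-expectiles}

We first assume that $1<p<\infty$ and $p\ne2$, and we put $c_p=|1-2/p|$. The function $f(\bz)=\frac12|\bz_+|_p^2$ is of class $C^1$, and it is smooth outside the coordinate hyperplanes. There, its Hessian is zero if $\bz_+=0$. Otherwise it is
\begin{equation}\label{eq:A}
A(\bu)=(p-1)\Diag(\bu^{p-2})+(2-p)\,\bu^{p-1}(\bu^{p-1})^T,\qquad\bu=\frac{\bz_+}{|\bz_+|_p},
\end{equation}
with the convention $0^{p-2}=0$. This Hessian is locally integrable, because $p-2>-1$. As the gradient has no jump, it is also the Hessian in the sense of distributions. Consequently,
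\begin{equation}\label{eq:hessp}
D^2\psi_1(\bz)=\E[D^2\psi(\bz+\bG)].
\end{equation}
By Lemma~\ref{lem:low}(1), $A(\bu)\in\cK$ whenever all the coordinates of $\bu$ are positive.

The lower bounds use one particular choice of $\bu$. Let $\bw\in\R_+^d$ satisfy $|\bw|_p=1$ and $w_k=0$. For $\bu=2^{-1/p}(\bw+\bb_k)$, formula \eqref{eq:A} gives $A(\bu)_{kk}=\frac p2u_k^{p-2}>0$ and
\begin{equation}\label{eq:ratio}
\frac{A(\bu)_{ki}}{A(\bu)_{kk}}=\Big(\frac2p-1\Big)w_i^{p-1},\qquad i\ne k.
\end{equation}

\subsection{The case \texorpdfstring{$1<p<2$}{1<p<2}}

\begin{theorem}[Polynomial growth]\label{thm:small}
For $1<p<2$,
\[
1+2c_p(d-1)^{1/p}\le L_{p,d}(\alpha)\le1+\sqrt{\frac{2-p}{(p-1)\ual}}\;d^{1/p}.
\]
\end{theorem}

\begin{proof}
Let $u_i\to0$, the other coordinates of $\bu$ being equal. Then $u_i^{2-p}A(\bu)\to(p-1)\bb_i\bb_i^T$, so $\bb_i\bb_i^T\in\cK$. The lower bound follows from Lemma~\ref{lem:low}(4) and \eqref{eq:ratio}, with $k=d$ and $w_i=(d-1)^{-1/p}$ for $i<d$.

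For almost every $\bz$, each index belongs to the support of $\bz_+$ or to that of $\bz_-$. On the support of $\bu$ we have $u_i^{p-2}\ge1$, and H\"older's inequality gives $|\bu^{p-1}|_1\le d^{1/p}$. So $D^2\psi(\bz)$ has the form required in Lemma~\ref{lem:up}(2), with $a=(p-1)\ual$ and $b=(2-p)d^{2/p}$. We conclude with \eqref{eq:hessp}.
\end{proof}

\subsection{The case \texorpdfstring{$2<p<\infty$}{p>2}}

In this range, a risk close to its threshold contributes almost no curvature to the score. Errors can then accumulate from one risk to the next.

\begin{theorem}[Exponential growth]\label{thm:large}
Let $2<p<\infty$ and $r_p=(1+c_p^p)^{1/p}$. The constant $L_{p,d}(\alpha)$ does not depend on $\alpha$, and
\[
c_p\,r_p^{\,d-2}\le L_{p,d}(\alpha)\le K_p\,r_p^{\,d},\qquad\text{where }K_p=\sum_{k\ge0}\frac{k^{1/p}+2p}{r_p^{\,k+1}}<\infty.
\]
\end{theorem}

\begin{proof}
The map $A$ is now continuous on $U=\{\bu\in\R_+^d:|\bu|_p=1\}$, so $A(\bu)\in\cK$ for all $\bu\in U$. By \eqref{eq:hessp}, these matrices generate $\cK$. Hence $\cK$ and $L_{p,d}(\alpha)$ do not depend on $\alpha$. For a vector $\bv$, we write $V_k=|(v_1,\dots,v_k)|_p$ and $V_0=0$.

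For the lower bound, we construct a system \eqref{eq:chain} by induction. Take $H_1=A(\bb_1)=\bb_1\bb_1^T$ and $\bet_1=\bb_1$, so that $v_1=1$. Given positive $v_1,\dots,v_{k-1}$, take
\[
\bw=\frac{(v_1,\dots,v_{k-1},0,\dots,0)^T}{V_{k-1}},\qquad H_k=A\big(2^{-1/p}(\bw+\bb_k)\big),\qquad\bet_k=0.
\]
By \eqref{eq:ratio}, $v_k=c_p\sum_{i<k}w_i^{p-1}v_i=c_pV_{k-1}$. Thus $V_k=r_pV_{k-1}$ and $v_d=c_pr_p^{d-2}$. Lemma~\ref{lem:low}(3) gives the result.

For the upper bound, let $\bv\in\cV$. By symmetry, we may assume that $|v_1|\le\dots\le|v_d|$. We claim that
\begin{equation}\label{eq:gap}
|v_{k+1}|\le c_p(V_k+k^{1/p})+2p,\qquad0\le k<d.
\end{equation}
Put $m=|v_{k+1}|$ and $W=V_k+k^{1/p}$, and suppose that $m>c_pW+2p$. Let $\bph=(0,\dots,0,v_{k+1},\dots,v_d)^T$. For $\bu\in U$, we set
\[
t=\sum_{i>k}u_i^p,\qquad Q=\sum_{i>k}u_i^{p-2}v_i^2,\qquad a=\sum_{i>k}u_i^{p-1}|v_i|.
\]
The Cauchy--Schwarz inequality gives $a^2\le tQ$. Since $u_i\le t^{1/p}$ and $|v_i|\ge m$ for $i>k$, we also have $a\le t^{1/p}Q/m$. Let $\bet\in[-1,1]^d$. Using $|\eta_i|\le|v_i|/m$ for $i>k$, and H\"older's inequality for $i\le k$, we get
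\[
\big|(\bu^{p-1})^T(\bv-\bet)\big|\le\Big(1+\frac1m\Big)a+(1-t)^{1-1/p}W.
\]
As $|\bph^T\bu^{p-1}|\le a$, formula \eqref{eq:A} yields
\[
\bph^TA(\bu)(\bv-\bet)\ge Q\Big[(p-1)\Big(1-\frac1m\Big)-(p-2)\Big(1+\frac1m\Big)t-(p-2)\,t^{1/p}(1-t)^{1-1/p}\,\frac Wm\Big].
\]
Let $\tau=p-1-(p-2)t=t+(p-1)(1-t)\ge1$. The inequality of arithmetic and geometric means gives $t^{1/p}(1-t)^{1-1/p}\le\tau/p$. The bracket is therefore at least
\[
\tau-\frac{2p}m-\frac{\tau c_pW}m\ \ge\ 1-\frac{2p+c_pW}m=:\gamma>0.
\]
Since $Q\ge\bph^TA(\bu)\bph/(p-1)$, Lemma~\ref{lem:up}(1) applies with the constant $\gamma/(p-1)$. This contradicts $\bv\in\cV$ and proves \eqref{eq:gap}.

By \eqref{eq:gap} and Minkowski's inequality, $V_{k+1}\le r_pV_k+k^{1/p}+2p$. By induction, $|\bv|_\infty\le V_d\le K_pr_p^d$.
\end{proof}

The same construction shows that the upper bound of Theorem~\ref{thm:small} cannot be made uniform in the level.

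\begin{proposition}[Extreme levels]
For $1<p<2$,
\[
\liminf_{\alpha\to1}L_{p,d}(\alpha)\ge2^{-1/p}c_p\,(1+c_p^p/2)^{(d-2)/p}.
\]
\end{proposition}

\begin{proof}
In the induction above, take $\bw$ proportional to the positive or to the negative part of $(v_1,\dots,v_{k-1},0,\dots,0)^T$, whichever has the larger $L^p$ norm. Then \eqref{eq:ratio} gives $|v_k|\ge2^{-1/p}c_pV_{k-1}$, so $|v_d|$ is at least the announced bound. By the proof of Lemma~\ref{lem:low}(3), $\bv$ is the limit as $\theta\to0$ of the solutions $\bv_\theta$ of $\sum_k\theta^kH_k(\bv_\theta-\bet_k)=0$, and $\sum_k\theta^kH_k$ is positive definite for small $\theta$.

Each $H_k=A(\bu)$ is the limit, as $\alpha\to1$, of the matrix $D^2\psi(\bz)\in\cK$, where $\bz$ is obtained from $\bu$ by replacing the zero coordinates by $-1$. Hence $\liminf_{\alpha\to1}L_{p,d}(\alpha)\ge|\bv_\theta|_\infty$ for every small $\theta$. We conclude by letting $\theta\to0$.
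\end{proof}

\subsection{The maximum norm}

This case was left aside in \cite{MRS} for lack of differentiability. Theorem~\ref{thm:var} does not require it.

\begin{theorem}[Linear growth]
For every $\alpha\in(0,1)$, we have $L_{\infty,d}(\alpha)=2d-1$.
\end{theorem}

\begin{proof}
The function $f(\bz)=\frac12(\max_iz_i)_+^2$ is submodular, because
\[
f(\bz\vee\bz')=\max(f(\bz),f(\bz'))\quad\text{and}\quad f(\bz\wedge\bz')\le\min(f(\bz),f(\bz')).
\]
So are $\psi$ and $\psi_1$. The off-diagonal entries of $H=D^2\psi_1(\bz)$ are thus non positive. The derivative of $\psi$ in the direction $\one$ is $\alpha(\max_iz_i)_+-(1-\alpha)(\min_iz_i)_-$, which is non decreasing in each coordinate. The row sums of $H$ are thus non negative. Hence all the coefficients are non negative in the decomposition
\[
H=\sum_i(H\one)_i\,\bb_i\bb_i^T+\sum_{i<j}(-H_{ij})(\bb_i-\bb_j)(\bb_i-\bb_j)^T.
\]
Lemma~\ref{lem:up}(3) applies with the vectors $\bb_i$ and $\bb_i-\bb_j$. We regard them as the edges $\{0,i\}$ and $\{i,j\}$ of a graph on $\{0,\dots,d\}$. The rows of an invertible matrix $M$ contain no cycle, so they form a spanning tree. The $k$th row of $M^{-1}$ has entries $\pm1$ on the path from $0$ to $k$, and zero elsewhere. This path has one edge of $L^1$ norm $1$ and at most $d-1$ edges of norm $2$. Therefore $\cond(M)\le2d-1$.

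Conversely, Lemma~\ref{lem:low}(1) at the point $\one+\bb_1$ shows that $H_1=\bb_1\bb_1^T\in\cK$. For $k\ge2$, Lemma~\ref{lem:low}(2) at the point $\one+\bb_{k-1}+\bb_k$ shows that $H_k=(\bb_k-\bb_{k-1})(\bb_k-\bb_{k-1})^T\in\cK$. With $\bet_1=\bb_1$ and $\bet_k=\bb_k-\bb_{k-1}$, the solution of \eqref{eq:chain} is $v_k=2k-1$.
\end{proof}

\subsection{Other norms}

All the constants found so far are finite. This does not extend to the general construction by norms, even for two risks.

\begin{proposition}[An infinite constant]
Let $s_j=1+1/j$. For the strictly convex norm
\[
N(\bz)=|\bz|_2+\sum_{j\ge1}2^{-j}\max(|z_1|,s_j|z_2|)
\]
on $\R^2$, the stability constant is infinite at every level.
\end{proposition}

\begin{proof}
At the point $(s_j,1)^T$, all the terms of $N$ are differentiable except the $j$th maximum. Directional derivatives can be taken term by term, since the Lipschitz constants of the terms are summable. Lemma~\ref{lem:low}(2) thus gives $\bn_j\bn_j^T\in\cK$, where $\bn_j=(1,-s_j)^T$. The vectors $\bn_j$ and $\bn_{j+1}$ are linearly independent, so the solution of
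\[
\bn_j^T(\bv-\bb_1)=0,\qquad\bn_{j+1}^T\bv=0
\]
belongs to $\cV$. It satisfies $|v_2|=j(j+1)$, and $j$ is arbitrary.
\end{proof}

\section*{Conclusion}

The support stability of \cite{MRS} extends to a Lipschitz property between arbitrary square integrable risk vectors, for all $L^p$-expectiles and all matrix expectiles with non negative coefficients. The best constant measures exactly the defect of monotonicity. For the $L^1$-expectile it is $d^{(1/2+o(1))d}$, and neither the choice of the level nor the assumption of a smooth positive density changes this order. At a fixed level, an exponent $1<p<2$, the maximum norm, or a fixed extra weight on the marginal scores gives an at most linear growth.

These are worst-case results, and the examples have very particular dependence structures. We have not determined the constants within restricted models, such as independent or elliptical risks. The exact value of $L_{1,d}(\alpha)$ for general $d$ and a fixed level also remains open.

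\end{document}
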